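# On integer max-quadratic systems: every complexity in NP occurs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a finite system of max-algebraic inequalities, called a module, and consider the systems obtained by connecting copies of it through shared variables. If the module is max-linear, integer solutions to these systems can be found in polynomial time.

We allow the module to contain inequalities $x\le y\otimes z$ as well. For every language in NP we construct one such module whose solvability problem is equivalent to that language under polynomial-time Turing reductions. This holds for integer, rational and real variables. Hence, if $\mathrm P\ne\mathrm{NP}$, constraint satisfaction problems defined in linear integer or rational arithmetic have no P/NP-complete dichotomy, even for a single max-closed relation, and it is undecidable which of them are in P.

## 1. Introduction

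The subject of this paper is the complexity of finding integer solutions to max-algebraic systems built from constraints of a fixed form.

We write $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$. All other sums, products and powers are conventional. A *max-polynomial* is a function
$$P(x)=\max_{s\in S}\Big(a_s+\sum_j e_{sj}x_j\Big),$$
where $S$ is finite and nonempty, the *coefficients* $a_s$ are integers and the *exponents* $e_{sj}$ are nonnegative integers. It is *max-linear* if $\sum_j e_{sj}\le1$ for all $s$, and *max-quadratic* if these sums are at most $2$. An inequality of the form
$$x_j\le P(x)\qquad\text{or}\qquad 0\le P(x)\tag{1.1}$$
is called *isotone*. The variable $x_j$ may occur in $P$.

A *module* $M$ is a finite system of isotone inequalities, with its variables divided into *terminals* and *private variables*. An *assembly* of $M$ is a finite list of copies of $M$. Each copy has its own private variables, while its terminals are replaced by variables from a common pool, with repetitions allowed. For fixed $M$ we study the problem

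$$\mathrm{SOL}(M):\quad\text{does a given assembly of }M\text{ have an integer solution?}$$

Butkovič and MacCaig [9] studied integer solutions to two-sided max-linear systems $A\otimes x\oplus c=B\otimes x\oplus d$. They adapted the Alternating Method of [12] to integer variables and found a generic case solvable in strongly polynomial time. Two-sided systems are equivalent to mean payoff games [1], for which a strongly polynomial algorithm was recently obtained by OpenAI; see [10]. This leaves the question of which max-algebraic systems beyond the max-linear ones can be solved efficiently.

That question belongs to a wider classification programme. The problem $\mathrm{SOL}(M)$ is the constraint satisfaction problem (CSP) of the relation that $M$ defines on its terminals. Over a finite domain every CSP is in P or NP-complete [8,20], and it is in P if its relations are closed under $\oplus$ [15]. The programme seeks a corresponding classification for relations definable in $(\mathbb Z;+,<,1)$ or $(\mathbb Q;+,<,1)$; see the survey [4]. Dichotomies are known for finite sets of relations that

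- are definable in $(\mathbb Z;<)$, by [7] together with [8,20];
- are definable in $(\mathbb Z;+,1)$ and include addition [6];
- are definable in $(\mathbb Q;+,<,1)$ and include addition [16].

De Vlas [13] gave a further polynomial case as a step towards the full integer classification. Bodirsky and Mamino [5] studied max-closed relations over $\mathbb Q$ and placed the translation-invariant ones in $\mathrm{NP}\cap\mathrm{coNP}$. Dichotomy is known to fail for arbitrary relations on infinite domains [3], and for integer arithmetic with conventional multiplication [2]. We know of no earlier counterexample in linear arithmetic.

Our main result, Theorem 5.3, states that **for every language $L\in\mathrm{NP}$ there is a max-quadratic module $M$ such that $\mathrm{SOL}(M)$ and $L$ are polynomial-time Turing equivalent**. The only inequalities of $M$ that are not max-linear have the form $x\le y\otimes z$. The same module works over $\mathbb Z$, $\mathbb Q$ and $\mathbb R$. Thus, unless $\mathrm P=\mathrm{NP}$, there is no dichotomy over either $\mathbb Z$ or $\mathbb Q$, and no decidable criterion for polynomial solvability.

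The difficulty lies in reducing $\mathrm{SOL}(M)$ to $L$. An assembly may omit constraints, duplicate variables or connect unrelated terminals, and none of this may produce a problem harder than $L$. Feder and Vardi [14] met a similar difficulty when showing that certain logics contain every NP problem up to equivalence.

In Section 3 we associate a system with each word and show that omissions and duplications in it are harmless. This uses a maximum principle for small instances and the descent underlying the Alternating Method for large ones. In Section 4 we generate the coefficients of these systems inside the assembly, in such a way that no other coefficients can be generated. In Section 5 we prove the equivalence and derive its consequences.

For an interpretation, consider the multiprocessor interactive systems of [9], whose variables are starting times. A module describes a standard production cell, and an assembly describes a plant made of such cells sharing some processors. The inequality $x\le y\otimes z$ says that one processor starts at most $z$ time units after another, where the allowance $z$ is itself a variable.

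## 2. Preliminaries

Integer two-sided max-linear systems are covered by (1.1) even if their entries are not integers. For integer $x$, the inequality $a_{ij}+x_j\le\max_k(b_{ik}+x_k)$ is equivalent to
$$x_j\le\max_k\big(\lfloor b_{ik}-a_{ij}\rfloor+x_k\big),$$
and constant terms are treated in the same way. Conversely, $x_j\le P(x)$ is the two-sided equation $x_j\oplus P(x)=P(x)$.

**Lemma 2.1.** *If $x$ and $y$ are real solutions to a system of isotone inequalities, then so are $x\oplus y$ and $\lceil x\rceil$.*

**Proof.** Max-polynomials are nondecreasing, which gives the first claim. For the second, $P(\lceil x\rceil)$ is an integer and is at least $P(x)$. $\square$

Solvability over $\mathbb Z$, $\mathbb Q$ and $\mathbb R$ is therefore the same question, and from now on all solutions are integer. Also $\mathrm{SOL}(M)\in\mathrm{NP}$, since we can guess one term of each max-polynomial and solve the resulting linear inequalities.

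The following standard descent is the principle behind the Alternating Method [9,12].

**Algorithm: DESCENT**

Input: A system of isotone inequalities and integer vectors $\underline x\le\overline x$.
Output: A solution with $\underline x\le x\le\overline x$, or a report that there is none.

1. $x:=\overline x$.
2. If some inequality $x_j\le P(x)$ is violated, set $x_j:=P(x)$. Otherwise go to 4.
3. If $x_j<\underline x_j$, STOP (no solution). Otherwise go to 2.
4. If all inequalities $0\le P(x)$ hold, STOP (return $x$). Otherwise STOP (no solution).

**Lemma 2.2.** *Algorithm DESCENT is correct and makes at most $1+\sum_j(\overline x_j-\underline x_j)$ updates.*

**Proof.** The current vector remains an upper bound for every solution in the box. Each update lowers a component by at least one. $\square$

**Proposition 2.3.** *If $M$ is max-linear, then $\mathrm{SOL}(M)\in\mathrm P$.*

**Proof.** Let $K$ bound the absolute values of the coefficients of $M$. Given a solution to an assembly with $n$ variables, retain a maximal term of each max-polynomial. This gives a feasible system of difference constraints and bounds with constants in $[-K,K]$. Shortest path distances provide a solution in $[-nK,nK]^n$. It therefore suffices to run DESCENT on this box. $\square$

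It is convenient to work with a finite family $\mathcal M$ of modules. Assemblies of $\mathcal M$ may contain copies of any of its members.

**Lemma 2.4.** *Let $\mathcal M$ be a finite family of modules, each of which has a solution. Then $\mathrm{SOL}(\mathcal M)$ is polynomial-time many-one equivalent to $\mathrm{SOL}(M)$ for a single module $M$ in which every inequality is max-linear or of the form $x\le y\otimes z$.*

**Proof.** Take the union of the members of $\mathcal M$ on disjoint sets of variables. An assembly of the union is an assembly of $\mathcal M$. Conversely, a copy of one member can be completed to a copy of the union using fresh variables, without affecting solvability.

Next write each max-polynomial as an expression in $\oplus$, $\otimes$, variables and constants. Introduce a private variable $p$ for each subexpression other than a variable, with the corresponding inequality $p\le p_1\oplus p_2$, $p\le p_1\otimes p_2$ or $p\le a$. Replace the max-polynomial by the variable for the whole expression. Both operations are nondecreasing, so the relation defined on the terminals is unchanged. $\square$

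## 3. Systems that withstand rewiring

Fix $L\in\mathrm{NP}$. In this section $D\ge2$ is an arbitrary fixed integer. Its value will be chosen in Section 4.

### 3.1. The system of a word

By Cook's theorem [11], we can compute from a word $w$, in polynomial time, a formula $\varphi_w$ that is satisfiable if and only if $w\in L$. We write it as a binary tree with internal nodes $\wedge,\vee$, whose leaves are literals in $\xi_1,\dots,\xi_n$. We assume that it has the conjunct $\xi_1\vee\neg\xi_1$.

Introduce variables $\theta$ and $u_j,v_j$ for $1\le j\le n$, with
$$u_n\le\theta+\theta-D^{n+2},\qquad v_n\le D^{n+2},\tag{3.1}$$
$$u_{j-1}\le\max(u_j,v_j)-D^j,\qquad v_{j-1}\le\min(u_j,v_j)+D^j\qquad(2\le j\le n).\tag{3.2}$$
These inequalities are a nondecreasing, two-variable form of the familiar iterated tent map, used for instance in [19].

Represent each leaf $\xi_j$ by $u_j$ and each leaf $\neg\xi_j$ by $v_j$. Give each internal node a new variable $p$. If its children are represented by $p_1,p_2$, impose
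$$p\le\min(p_1,p_2)\ \text{ for }\wedge,\qquad p\le\max(p_1,p_2)\ \text{ for }\vee.\tag{3.3}$$
Finally, if $\rho$ represents the root, impose
$$\theta\le\max(\rho,\rho)-D.\tag{3.4}$$

List all these variables as $y_1,\dots,y_m$. Each is the left-hand side of exactly one inequality, which we write as
$$y_i\le G_i(y_{i'},y_{i''}).$$
Here $G_i(y,\tilde y)$ is a constant $\gamma_i$ plus one of the four *operations* $\max(y,\tilde y)$, $\min(y,\tilde y)$, $y+\tilde y$ and $0$. For $v_n$ we take both arguments to be $\theta$.

The digraph with arcs $i\to i'$ and $i\to i''$ is strongly connected. Indeed, every variable leads to $\theta$. From $\theta$ we reach every node of the formula, including $u_1$ and $v_1$, and from these all $u_j$ and $v_j$.

Put
$$R=D^{n+3},\qquad H=R^3,$$
$$F_i(y,\tilde y)=\max\big\{\min\big(R,G_i(y,\tilde y)\big),\ y-2R,\ \tilde y-2R\big\}.\tag{3.5}$$
The *system of $w$* is
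$$S_w:\qquad 0\le y_i\le H,\qquad y_i\le F_i(y_{i'},y_{i''})\qquad(1\le i\le m).$$
By distributing max over min, each inequality involving $F_i$ splits into at most three isotone inequalities.

**Proposition 3.1.** *The system $S_w$ has a solution if and only if $w\in L$.*

**Proof.** Let $y$ be a solution and let $\mu$ be its largest component. By (3.5), $\mu\le\max(R,\mu-2R)$, so $\mu\le R$. The last two terms of (3.5) are then negative. Since $y\ge0$, inequalities (3.1)–(3.4) hold.

From (3.1) and (3.2) we obtain
$$u_1+v_1\le u_2+v_2\le\dots\le u_n+v_n\le2\theta.$$
Thus at most one of $u_j,v_j$ exceeds $\theta$. Set $\xi_j$ to true exactly when $u_j>\theta$. Every leaf whose variable exceeds $\theta$ is then true. By (3.3) the same holds for every internal node. By (3.4) the root is true.

Conversely, take a satisfying assignment. Let $\delta_j=1$ if $\xi_j$ is true and $\delta_j=-1$ otherwise. Define
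$$s_1=\delta_1D,\qquad s_j=\delta_j(s_{j-1}+D^j)\quad(2\le j\le n).$$
By induction, $s_j$ has sign $\delta_j$ and $D\le|s_j|\le D^{j+1}-D$. In particular, $s_{j-1}=|s_j|-D^j$. The values
$$\theta=D^{n+2}+s_n,\qquad u_j=\theta+s_j,\qquad v_j=\theta-s_j$$
therefore satisfy (3.1) and (3.2) with equality. Define the remaining variables by equality in (3.3). Every true node has value at least $\theta+D$, so (3.4) holds. All values are within $2D^{n+1}$ of $D^{n+2}$, and hence lie in $[0,R]$. They therefore solve $S_w$. $\square$

### 3.2. Rewired systems

A *rewiring* of $S_w$ has finitely many variables, each restricted to $[0,H]$ and assigned a *type* in $\{1,\dots,m\}$. It has an arbitrary finite list of inequalities
$$x\le F_i(x',x''),\qquad\text{where }x,x',x''\text{ have types }i,i',i''.\tag{3.6}$$
There may be any number of variables of each type. A variable may be the left-hand side of any number of inequalities, including none.

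**Proposition 3.2.** *Given $w$ and a rewiring of $S_w$, we can in polynomial time either decide whether the rewiring has a solution, or establish that it has a solution if and only if $w\in L$.*

**Proof.** Let $N$ be the number of variables. If $N>R$, then $H<N^3$, and DESCENT decides solvability with at most $N^4+1$ updates.

Suppose that $N\le R$. Mark variables one at a time, as long as possible, by the following rule: $x$ may be marked if every inequality (3.6) with left-hand side $x$ has a marked variable on its right-hand side.

If all variables become marked, give the $t$th marked variable the value $H-2Rt$. This lies in $[0,H]$, because $t\le R$. Each inequality (3.6) has an argument that exceeds its left-hand side by at least $2R$, so it holds by (3.5). Thus the rewiring has a solution.

Otherwise let $C\neq\emptyset$ be the set of unmarked variables. We claim that the rewiring is solvable if and only if $S_w$ is. A solution $y$ to $S_w$ solves the rewiring when every variable of type $i$ is given the value $y_i$.

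For the converse, each $x\in C$ has an inequality (3.6) with $x',x''\in C$. By strong connectivity, $C$ contains variables of every type. Given a solution to the rewiring, let $y_i$ be the largest value of a variable of type $i$ in $C$. If $x\in C$ attains this value, then
$$y_i=x\le F_i(x',x'')\le F_i(y_{i'},y_{i''}).$$
Hence $y$ solves $S_w$. Proposition 3.1 completes the proof. $\square$

## 4. Generating the coefficients

The coefficients of $S_w$ depend on $w$, whereas a module is fixed. In this section we make the assembly compute them.

### 4.1. Conditional inequalities

For $z=(z_0,z_1,\dots,z_k)$ put $\sigma(z)=z_0+z_1+\dots+z_k$. By an *affine function* we mean one with integer coefficients of either sign.

A *test* is a finite system of affine inequalities $g_1(z)\le0,\dots,g_r(z)\le0$. Since $z$ is integer, strict inequalities can also be written in this form. A *body* is a finite system of isotone inequalities in further variables $x$, whose coefficients are affine functions of $z$.

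**Lemma 4.1.** *For every test and body there is a module with terminals $z,x$ and no private variables, whose solutions are exactly the integer vectors satisfying the following conditions.*

(a) *$z_1,\dots,z_k\ge1$ and $\sigma(z)\ge0$.*

(b) *If $\sigma(z)=0$ and $z$ passes the test, then $x$ satisfies the body.*

**Proof.** The inequalities in (a) are isotone. For an affine function $g$, let $g^+=g+K\sigma$, where the integer $K$ is so large that no variable has a negative coefficient in $g^+$.

Consider an inequality $a\le P$ of the body, where $a$ is a variable or $0$. Obtain $P^+$ from $P$ by replacing each coefficient $c(z)$ with $c^+(z)$, and impose
$$a\le\max\big\{P^+,\ a+\sigma(z)-1,\ a+g_1^+(z)-1,\ \dots,\ a+g_r^+(z)-1\big\}.$$
This inequality is isotone in $(z,x)$. It always holds if $\sigma(z)\ge1$. If $\sigma(z)=0$, it holds exactly when $a\le P$ or the test fails. $\square$

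We call $z$ the *input* of this module. The module has a solution, since we may take $z=(1,\dots,1)$.

### 4.2. A machine and its codes

For a binary string $a$, let $[a]$ be the number whose base-$D$ digits are $a$, with value $0$ for the empty string. Fix a standard prefix-free binary encoding $\langle w,i\rangle$ of pairs. The *address* of the $i$th variable of $S_w$ is
$$\alpha(w,i)=\big[\,1\,\langle w,i\rangle\,0^{3n+10}\,\big],$$
where $0^{3n+10}$ denotes a string of zeros.

We use a nondeterministic machine with finitely many stacks and write-only binary output tapes. Stack symbols are $1,\dots,q$. Initially each stack has one symbol and the output tapes are empty. A stack never becomes empty. The state of the machine is the only symbol of a designated stack.

A transition is applicable when the top symbols have prescribed values. It replaces each top symbol by a prescribed word of length at most two, and appends at most one bit to each output tape. An output tape holding $a$ is said to *display* $D[a]$.

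A configuration *describes* $(w,i)$ if its state is a final state recording the operation of $G_i$ and the sign of $\gamma_i$, and its output tapes display
$$R,\quad H,\quad|\gamma_i|,\quad\alpha(w,i),\quad\alpha(w,i'),\quad\alpha(w,i'').\tag{4.1}$$
Each number in (4.1) equals $D[a]$ for a binary string $a$ that is computable in polynomial time and does not depend on $D$. Since two stacks simulate a Turing tape, there is a machine, independent of $D$, with the following properties.

(M1) Every reachable configuration with a final state describes some pair $(w,i)$.

(M2) Given $w$ and $1\le i\le m$, a run ending in a configuration that describes $(w,i)$ can be computed in time polynomial in $|w|$.

The machine guesses $w$ and $i$, checks that $1\le i\le m$, and computes the required strings.

Let $k-1$ be the total number of stacks and output tapes, and number them $2,\dots,k$. We now fix
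$$b=kq+2,\qquad D=b^k.$$

We encode configurations by a variant of the usual piecewise affine simulation of Turing machines [17]. For a configuration reached after $t$ transitions, put $n_1=D^t$. For $j\ge2$ put
$$n_j=\begin{cases}\sum_{s=0}^{\ell} d_sD^{t-s}&\text{if stack }j\text{ holds }d_0\dots d_\ell\text{, read from the top},\\[2pt] D^t+[a]&\text{if output tape }j\text{ holds }a.\end{cases}$$
Since $\ell\le t$ and $|a|\le t$, each $n_j$ is an integer with exactly $t+1$ base-$D$ digits, all at most $q$. The *code* of the configuration at time $t$ is the vector $z$ given by
$$z_j=b^{j-1}n_j\quad(1\le j\le k),\qquad z_0=-(z_1+\dots+z_k).$$
We use the word code only for reachable configurations. Since $D^t\le n_j<bD^t$, every code satisfies $\sigma(z)=0$ and
$$0<z_1<z_2<\dots<z_k.\tag{4.2}$$

**Lemma 4.2.** *For each transition, applicability is expressed by a test on the code, and the entries of the next code are affine functions of the current code. The displayed numbers are also affine functions of the code.*

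**Proof.** Stack $j$ has top symbol $d$ if and only if
$$d\,b^{j-1}z_1\le z_j<(d+1)b^{j-1}z_1.$$
Let $z'$ be the next code. Then $z_1'=Dz_1$. Replacing $d$ by $e_0\dots e_{h-1}$, where $0\le h\le2$, gives
$$z_j'=b^{j-1}z_1\sum_{s<h}e_sD^{1-s}+D^{2-h}\big(z_j-d\,b^{j-1}z_1\big).$$
For an output tape, $z_j'=Dz_j+e\,b^{j-1}$ if the bit $e$ is appended, and $z_j'=z_j+(D-1)b^{j-1}z_1$ if nothing is appended. Also $z_0'=-(z_1'+\dots+z_k')$. Finally, output tape $j$ displays $b^{k-j+1}z_j-Dz_1$. $\square$

An integer is a *part* if it is one of the entries $z_1,\dots,z_k$ of some code. It is a *check* if it is the entry $z_0$ of some code. The *window* of $(w,i)$ is the set of integers in
$$\big[\,o(w,i),\ o(w,i)+H\,\big],\qquad\text{where } o(w,i)=-(b-1)\alpha(w,i)-H.$$
Parts are positive, whereas checks and elements of windows are negative. The next lemma shows that entries taken from different codes cannot be combined into a new one.

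**Lemma 4.3.**

(a) *If $z_1<\dots<z_k$ are parts, $z_0$ is a check and $\sigma(z)=0$, then $z$ is a code.*

(b) *The windows of distinct pairs $(w,i)$ are disjoint.*

(c) *No window contains the negative of a sum of $k$ parts. In particular, no window contains a check.*

**Proof.** The base-$b$ digits of a part are at most $q$. Its nonzero digits occupy positions in a single residue class modulo $k$. When $k$ parts are added there are no carries, and each digit of the sum is at most $kq=b-2$.

(a) Let $z^*$ be a code with $z_0^*=z_0$. Then $z_1+\dots+z_k=z_1^*+\dots+z_k^*$, and this number has a nonzero digit in each of the $k$ classes. Hence $z_1,\dots,z_k$ occupy different classes. Comparing digits shows that they equal $z_1^*,\dots,z_k^*$ in some order. Both sequences are increasing, so $z=z^*$.

(b) If $x$ lies in the window of $(w,i)$, then $-x=(b-1)\alpha(w,i)+r$ with $0\le r\le H<D^{3n+10}$. The base-$D$ expansion of $-x$ therefore begins with the string $1\langle w,i\rangle$, with each $1$ replaced by $b-1$. The encoding is prefix-free, so $x$ determines $(w,i)$.

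(c) For such an $x$, the leading base-$b$ digit of $-x$ is $b-1$. This digit does not occur in a sum of $k$ parts. $\square$

### 4.3. The modules

Let $\mathcal M$ consist of the following modules, none of which has private variables.

**Start.** Its terminals are $z=(z_0,\dots,z_k)$. Its inequalities say that $z$ is componentwise at most the code of the initial configuration.

**Step**, one for each transition. Its terminals are $z,z'$, and it is obtained from Lemma 4.1 with input $z$. The test consists of (4.2) and the applicability test of the transition. The body says that each $z_j'$ is at most the affine function of $z$ giving the $j$th entry of the next code.

**Gate**, one for each final state. Its terminals are $z,x_0,x_1,x_2$, and it is obtained from Lemma 4.1 with input $z$. The test consists of (4.2) and the test for this final state. The body is
$$0\le x_s-o_s\le H\quad(s=0,1,2),\qquad x_0-o_0\le F(x_1-o_1,\ x_2-o_2).\tag{4.3}$$
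Here $F$ has the form (3.5), with the operation and sign recorded by the state. The quantities $R$, $H$ and $|\gamma|$, and the three addresses $\alpha_0,\alpha_1,\alpha_2$, are the affine functions of $z$ giving the displayed numbers. We put $o_s=-(b-1)\alpha_s-H$. After max is distributed over min, (4.3) is a body in the sense of Section 4.1.

If $z$ is the code of a configuration describing $(w,i)$, then (4.3) is the $i$th inequality of $S_w$, with its variables translated into their windows.

## 5. The equivalence

### 5.1. From words to assemblies

**Proposition 5.1.** *The language $L$ reduces to $\mathrm{SOL}(\mathcal M)$ by a polynomial-time many-one reduction.*

**Proof.** Given $w$, introduce variables $X_1,\dots,X_m$. For each $i$, compute a run describing $(w,i)$ using (M2). If it has $T$ transitions, introduce fresh vectors $z^{(0)},\dots,z^{(T)}$ and impose

- Start on $z^{(0)}$;
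- the Step module of the $t$th transition on $(z^{(t-1)},z^{(t)})$, for $1\le t\le T$;
- the Gate module of the final state on $(z^{(T)},X_i,X_{i'},X_{i''})$.

Each $z^{(t)}$ is the input of a copy, so $\sigma(z^{(t)})\ge0$ in every solution. A vector with nonnegative sum that is bounded above by a code equals that code. By induction, $z^{(t)}$ is the code at time $t$ of the run. Conversely, these codes satisfy all the Start and Step copies.

With these values, the Gate copies say exactly that $y_i=X_i-o(w,i)$ solves $S_w$. Now apply Proposition 3.1. $\square$

### 5.2. From assemblies to words

The following algorithm maintains an upper bound $U(x)\in\mathbb Z\cup\{+\infty\}$ for each variable $x$. For a tuple $z$ of variables, $U(z)$ is the tuple of bounds. To *impose* $x\le c$ means to set $U(x):=\min(U(x),c)$.

**Algorithm: ASSEMBLY-TO-WORDS**

Input: An assembly of $\mathcal M$.
Output: A report that it has no solution, or a list of words such that it has a solution if and only if all of them belong to $L$.

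1. Set every $U(x):=+\infty$. Impose the bounds of all Start copies. Declare all other copies unused.
2. Find an unused copy, with input $z$, such that $U(z)$ is finite, $\sigma(U(z))=0$ and $U(z)$ passes its test. If there is none, go to 5. Otherwise declare it used.
3. If it is a Step copy, impose the bounds of its body, evaluated at $U(z)$. Go to 2.
4. If it is a Gate copy, read the pair $(w,i)$ described by $U(z)$. Give $x_0,x_1,x_2$ the *labels* $(w,i),(w,i'),(w,i'')$, respectively. Impose the upper ends of the corresponding windows. Go to 2.
5. STOP (no solution) if any of the following holds:
   - some input $z$ has $\sigma(U(z))<0$, or $U(z_j)<1$ for some $j\ge1$;
   - some variable has two different labels;
   - some labelled variable has its upper bound below its window.
6. For each word $w$ occurring in a label, subtract $o(w,i)$ from each variable labelled $(w,i)$. The used Gate copies for $w$ then form a rewiring of $S_w$. Apply Proposition 3.2 to it. If it is found to be unsolvable, STOP (no solution). If its solvability is found to be equivalent to $w\in L$, add $w$ to the list.
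7. Return the list.

**Theorem 5.2.** *Algorithm ASSEMBLY-TO-WORDS is correct and runs in polynomial time.*

**Proof.** *The algorithm is well defined.* We show by induction that every finite bound is a part, a check or the upper end of a window, and that $U(z)$ is a code whenever a copy is selected in step 2. After step 1 all finite bounds are parts or checks.

Suppose that a copy is selected. By (4.2), the bounds $U(z_1),\dots,U(z_k)$ are positive and increasing, so they are parts. The bound $U(z_0)$ is the negative of their sum. By Lemma 4.3(c) it lies in no window, so it is a check. By Lemma 4.3(a), $U(z)$ is a code.

For a Step copy the transition is applicable, so the new bounds are entries of a code. For a Gate copy, (M1) provides the pair $(w,i)$, which can be read from the displayed address. The new bounds are then upper ends of windows. This completes the induction.

*Running time.* Each copy is used at most once. Every new bound is obtained from earlier bounds by one of finitely many fixed affine functions. All bounds therefore have length linear in the number of copies. The same holds for the words in the labels, since they are encoded in the addresses. Step 6 takes polynomial time by Proposition 3.2.

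*Necessity.* Suppose that the assembly has a solution. We show that it satisfies $x\le U(x)$ throughout the algorithm. This holds after step 1. When a copy is selected,
$$z\le U(z),\qquad\sigma(z)\ge0=\sigma(U(z)).$$
Hence $z=U(z)$. By Lemma 4.1 the body holds, which justifies the new bounds. It also places every labelled variable in the window of each of its labels.

By Lemmas 4.1(a) and 4.3(b), the algorithm does not stop in step 5. After translation, the solution solves each rewiring in step 6. Thus the algorithm returns a list, and all its words belong to $L$.

*Sufficiency.* Suppose that the algorithm returns a list of words in $L$. Then every rewiring in step 6 has a solution. From now on $U$ denotes the final bounds. Assign values as follows.

- Give the labelled variables the solutions to their rewirings, translated back into their windows.
- Give each unlabelled variable with $U(x)<+\infty$ the value $U(x)$.
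- Give all remaining variables a common, sufficiently large positive integer.

The bound of a labelled variable lies in its window, by steps 4 and 5. That window contains no part, no check and no element of another window. The bound is therefore its upper end. Hence $x\le U(x)$ for every variable, and all Start copies are satisfied.

Consider any other copy, with input $z$. By step 5, the variables $z_1,\dots,z_k$ have positive bounds. They are therefore unlabelled and have received positive values. There are three cases.

(i) Some entry of $U(z)$ is infinite. Then $\sigma(z)\ge1$ by the choice of the large value, and the copy is satisfied.

(ii) All entries of $U(z)$ are finite and $z_0$ is labelled. Then the values of $z_1,\dots,z_k$ are parts. The integer $-(z_1+\dots+z_k)$ is at most $U(z_0)$ by step 5, and it lies outside the window of $z_0$ by Lemma 4.3(c). It therefore lies below that window. Again $\sigma(z)\ge1$, and the copy is satisfied.

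(iii) All entries of $U(z)$ are finite and $z_0$ is unlabelled. Then $z=U(z)$ and $\sigma(z)\ge0$. If $\sigma(z)\ge1$ or the test fails, the copy is satisfied. Otherwise it has been used, since the loop has ended. When it was used its input bounds also had sum zero. Bounds only decrease, so they were the same as now. Its body holds because $x\le U(x)$ for a Step copy, and by the choice of the labelled variables for a Gate copy.

Thus all copies are satisfied. $\square$

Applying Lemma 2.4 to $\mathcal M$ gives the main result.

**Theorem 5.3.** *For every language $L\in\mathrm{NP}$ there is a module $M$, in which every inequality is max-linear or of the form $x\le y\otimes z$, with the following properties.*

(a) *$L$ reduces to $\mathrm{SOL}(M)$ by a polynomial-time many-one reduction.*

(b) *Given an assembly of $M$, we can in polynomial time either establish that it has no solution, or compute a list of words such that it has a solution if and only if all of them belong to $L$.*

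*In particular, $\mathrm{SOL}(M)$ and $L$ are polynomial-time Turing equivalent. The same holds if rational or real solutions are allowed.*

**Proof.** Every member of $\mathcal M$ has a solution, so Lemma 2.4 applies. Parts (a) and (b) follow from Proposition 5.1 and Theorem 5.2. The last statement follows from Lemma 2.1. $\square$

**Remark 1.** Every stage of the construction is effective. Thus $M$ can be computed from a nondeterministic Turing machine for $L$ together with a polynomial bound on its running time.

### 5.3. Some consequences

Graph isomorphism is in NP. So is the problem of deciding whether an integer has a nontrivial divisor below a given bound, which is Turing equivalent to factorisation.

**Corollary 5.4.** *There are max-quadratic modules whose solvability problems are polynomial-time Turing equivalent to graph isomorphism and to integer factorisation, respectively.*

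Ladner [18] proved that, if $\mathrm P\ne\mathrm{NP}$, some language in $\mathrm{NP}\setminus\mathrm P$ is not NP-hard even under polynomial-time Turing reductions.

**Corollary 5.5.** *Suppose that $\mathrm P\ne\mathrm{NP}$, and let $\mathbb K$ be $\mathbb Z$, $\mathbb Q$ or $\mathbb R$. There is a single relation, first-order definable in $(\mathbb K;+,<,1)$ and closed under componentwise maximum, whose CSP is in NP but is neither in P nor NP-complete.*

**Proof.** Apply Theorem 5.3 to Ladner's language, and take the relation over $\mathbb K$ that $M$ defines on its terminals. It has an existential definition in linear arithmetic, and it is max-closed by Lemma 2.1. Its CSP is $\mathrm{SOL}(M)$. $\square$

**Corollary 5.6.** *If $\mathrm P\ne\mathrm{NP}$, then no algorithm decides, given a max-quadratic module $M$, whether $\mathrm{SOL}(M)\in\mathrm P$. This remains true under the promise that $\mathrm{SOL}(M)$ is either in P or NP-complete.*

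**Proof.** For a Turing machine $T$, let $L_T$ be the set of satisfiable formulae $\varphi$ such that $T$ halts on the empty input within $|\varphi|$ steps. By Remark 1, a module $M_T$ for $L_T$ can be computed from $T$.

If $T$ never halts, then $L_T$ is empty and $\mathrm{SOL}(M_T)\in\mathrm P$. If $T$ halts, then $L_T$ differs from SAT by a finite set, and $\mathrm{SOL}(M_T)$ is NP-complete. An algorithm distinguishing these cases would solve the halting problem. $\square$

**Remark 2.** An assembly contains only copies of the fixed module. Theorem 5.3 makes no claim about the problem in which the input may also contain arbitrary bounds or max-linear constraints, since these could supply false codes. It is also consistent with the dichotomies in [6,16], which assume that the relation $x+y=z$ is available on its own.

## References

[1] M. Akian, S. Gaubert, A. Guterman, Tropical polyhedra are equivalent to mean payoff games, International Journal of Algebra and Computation 22 (2012) 1250001.

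[2] M. Bodirsky, Complexity of Infinite-Domain Constraint Satisfaction, Cambridge University Press, 2021.

[3] M. Bodirsky, M. Grohe, Non-dichotomies in constraint satisfaction complexity, in: Proceedings of ICALP 2008, Part II, Springer, 2008, pp. 184–196.

[4] M. Bodirsky, M. Mamino, Constraint satisfaction problems over numeric domains, in: The Constraint Satisfaction Problem: Complexity and Approximability, Dagstuhl Follow-Ups, vol. 7, 2017, pp. 79–111.

[5] M. Bodirsky, M. Mamino, Tropically convex constraint satisfaction, Theory of Computing Systems 62 (2018) 481–509.

[6] M. Bodirsky, B. Martin, M. Mamino, A. Mottet, The complexity of disjunctive linear Diophantine constraints, in: Proceedings of MFCS 2018, LIPIcs, vol. 117, 2018.

[7] M. Bodirsky, B. Martin, A. Mottet, Discrete temporal constraint satisfaction problems, Journal of the ACM 65 (2) (2018).

[8] A.A. Bulatov, A dichotomy theorem for nonuniform CSPs, in: Proceedings of FOCS 2017, pp. 319–330.

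[9] P. Butkovič, M. MacCaig, On the integer max-linear programming problem, Discrete Applied Mathematics 162 (2014) 128–141.

[10] C. Comin, Explicit strongly polynomial bounds for mean-payoff and parity games, arXiv:2612.09645, 2026.

[11] S.A. Cook, The complexity of theorem-proving procedures, in: Proceedings of STOC 1971, pp. 151–158.

[12] R.A. Cuninghame-Green, P. Butkovič, The equation $A\otimes x=B\otimes y$ over (max, +), Theoretical Computer Science 293 (2003) 3–12.

[13] J.M. de Vlas, On the complexity of integer programming with fixed-coefficient scaling, in: Proceedings of CP 2024, LIPIcs, vol. 307, 2024, Article 35.

[14] T. Feder, M.Y. Vardi, The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory, SIAM Journal on Computing 28 (1998) 57–104.

[15] P.G. Jeavons, M.C. Cooper, Tractable constraints on ordered domains, Artificial Intelligence 79 (1995) 327–339.

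[16] P. Jonsson, J. Thapper, Constraint satisfaction and semilinear expansions of addition over the rationals and the reals, Journal of Computer and System Sciences 82 (2016) 912–928.

[17] P. Koiran, M. Cosnard, M. Garzon, Computability with low-dimensional dynamical systems, Theoretical Computer Science 132 (1994) 113–128.

[18] R.E. Ladner, On the structure of polynomial time reducibility, Journal of the ACM 22 (1975) 155–171.

[19] M. Telgarsky, Benefits of depth in neural networks, in: Proceedings of COLT 2016, pp. 1517–1539.

[20] D. Zhuk, A proof of the CSP dichotomy conjecture, Journal of the ACM 67 (5) (2020).
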